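\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{On Stability, Moments and Tails of $G/G/(G/G)$ Peer-to-Peer Queuing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a peer-to-peer (P2P) queuing system the servers come and go, as the jobs do. Li, Chen, Lee and Li gave a sufficient condition for stability under Poisson arrivals and exponential server lifetimes, and asked about $G/G/(G/G)$ systems. We allow renewal server arrivals, any lifetime distribution of finite mean, and random speeds independent of the lifetimes. Jobs remain independent of servers.
The first part of the paper shows that the workload tail agrees with that of a system in which each server delivers all its service on arrival, up to a factor $1\pm\eps$ and a shift that depends on neither the job stream nor the level. For renewal job arrivals we deduce a necessary and sufficient condition for the stability of any system that is not fully deterministic, covering critical and infinite loads. When the capacity is finite and exceeds the load, we also determine exactly which moments of the workload and of the first-come first-served sojourn time are finite.
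The second part assumes Poisson server arrivals and finite capacity, and bounds the workload from both sides in the increasing convex order. For stable systems with Poisson jobs of exponential size, this extends the queue length bounds conjectured by Li et al.\ to general lifetimes. The upper bound is asymptotically exact under heavy load.
\end{abstract}

\section{Introduction}\label{sec:intro}

Classical queuing theory describes the stability of a static server in considerable detail. Comparing the load with the capacity tells us whether a steady state exists. The moments of the job size tell us which moments of the delay are finite, and a transform equation gives the rate at which the probability of a large backlog decays \cite{asmussen}. All three answers come from writing the backlog as the maximum of a random walk.

Peer-to-peer (P2P) services lead to queues in which the servers also arrive at random and stay for a random lifetime \cite{iptps}. Li, Chen, Lee and Li \cite{li} showed that such a system is stable if the load $\rho_c$ is below the average capacity $\rho_s$. They assumed Poisson arrivals of jobs and of servers, unit speeds and exponential lifetimes, and proposed the general $G/G/(G/G)$ system for further study. They also conjectured two bounds on the average queue length of the fully exponential system.

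However, the existence of a steady state says nothing about its size, and general lifetimes leave neither a random walk nor a two-dimensional Markov chain to work with. If the lifetimes have infinite variance, the service that the servers present have yet to deliver has infinite mean. In this paper we show that the random walk description can nevertheless be recovered. Let $X$ be the workload, and let $Z$ be the workload of the \emph{batch system}, in which each server delivers its whole lifetime of service at the instant it arrives. Suppose that servers arrive by a renewal process, that their lifetimes have finite mean, and that their speeds are independent of their lifetimes. Our main result is that for every $\eps\in(0,1)$ there is a constant $a$ with
\[
(1-\eps)P(Z>x+a)\le P(X>x)\le(1+\eps)P(Z>x-a)
\]
for all $x$ and all job streams independent of the servers. The constant depends only on $\eps$ and the server distributions. The comparison therefore holds arbitrarily far in the tail and arbitrarily close to saturation.

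We use it in two ways. First, we find the exact stability region of $G/G/(G/G)$ systems that are not fully deterministic. For $\rho_c<\rho_s<\infty$ we show that the workload and the first-come first-served sojourn time have a finite $p$th moment exactly when the job size and the \emph{server interarrival time} have finite $(p+1)$th moments. No higher moment of the lifetime is needed. For Poisson jobs we also find the order of the workload tail under a Cram\'er condition. Second, for Poisson server arrivals we add a comparison with no error terms. It extends the conjectured bounds of \cite{li} to general lifetimes, and the main result then shows that the upper bound is tight under heavy load.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:stable} proves the comparison and the stability results. The bounds on average queue length are derived in Section~\ref{sec:length}, and their tightness is examined in Section~\ref{sec:tight}. Section~\ref{sec:concl} concludes.

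\section{Related Work}\label{sec:related}

Service by transient peers appears in the BitTorrent model of Qiu and Srikant \cite{qiu}. Li, Chen, Chiu and Chen \cite{iptps} formulated it as a queuing model and determined the stability of the $M/M/(M/M)$ system. General job sizes were treated in \cite{li}, by applying a Lyapunov function to a discretized system.

Zhang, Lee, Ye and Hu \cite{zhang} identified the two bounds conjectured in \cite{li} as the limits of the $M/M/(M/M)$ queue length for very slow and very fast servers; see also \cite{zhang2}. They state the bounds, and the negative correlation of jobs and servers, as proved. Their passage from limits to bounds uses a monotonicity property that they obtain from a second-order Taylor approximation. Our batch system is the general form of their fast-server limit, but our proofs do not use that monotonicity.

Some of what follows belongs to the general theory of stationary queues. The construction of the stationary workload, the coupling argument, and the stability criterion when $\rho_c\ne\rho_s$ are due in essence to Loynes \cite{loynes}; see \cite{bm} for random environments. The fact that a constant rate minimizes the workload is a standard use of Jensen's inequality \cite{rolski,bm}. We include these steps for completeness and do not claim them as new. They give no upper bound on the workload.

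The idea of collapsing a gradual flow into a single jump has been studied on the \emph{input} side, for fluid queues with bursts \cite{sigman} and for delayed insurance claims \cite{km,bremaud,ganesh}. The closest result in spirit is that of Br\'emaud \cite{bremaud}: under Cram\'er's condition, delaying the payment of Poisson claims leaves the Lundberg exponent unchanged. Delaying claims can only reduce the risk of ruin, so the upper bound there holds path by path. Delaying service can increase the backlog, and the upper bound is our main difficulty. We know of no earlier comparison that has a small relative error uniformly over job streams and levels.

\section{Queuing Model for Peer-to-Peer Systems}\label{sec:model}

We use the four-part notation of \cite{iptps,li}. Its entries describe the job arrivals, the job sizes, and, in parentheses, the server arrivals and lifetimes. The letter $M$ stands for a Poisson process or an exponential distribution, and $G$ for a renewal process or a general distribution. Table~\ref{tab:notation} lists our symbols.

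\begin{table}[!htp]
\caption{Key Notation}\label{tab:notation}\centering
\begin{tabular}{l|l}\hline
\textbf{Notation} & \textbf{Definition}\\ \hline
$W$ & time between job arrivals, with mean $1/\lambda_c$.\\
$B$ & job size, with mean $1/\mu_c$ when this is finite.\\
$U$ & time between server arrivals, with mean $1/\lambda_s$.\\
$L$ & server lifetime, with mean $1/\mu_s$.\\
$V$ & server speed.\\
$K=VL$ & total service that one server can deliver.\\ \hline
$\rho_c=\lambda_cE[B]$ & load, possibly infinite.\\
$\rho_s=\lambda_sE[K]$ & capacity, possibly infinite.\\
$n_c,\ n_s$ & numbers of jobs and servers at time $0$.\\
$X,\ Z$ & workloads of the P2P and batch systems at time $0$.\\
$D$ & sojourn time of a typical job.\\ \hline
\end{tabular}
\end{table}

The variables $W,B,U,L,V$ take values in $(0,\infty)$, and $W,U,L$ have finite means. The following assumptions hold throughout.
\begin{enumerate}
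\item Servers arrive at the points $t_i$ of a stationary renewal process on $\mathbb R$. The lifetimes $L_i$ and the speeds $V_i$ are i.i.d.\ sequences, independent of each other and of the arrival times.
\item The \emph{job stream} is a locally finite random measure $A$, independent of the servers, where $A(I)$ is the work arriving in the interval $I$. In a $G/G/(G/G)$ system, jobs arrive by a stationary renewal process and have i.i.d.\ sizes independent of their arrival times.
\item Whenever there is work, all servers present work together on the oldest job.
\end{enumerate}
The model of \cite{li} has $V=1$. The order of service matters only for $n_c$ and $D$.

The service offered during $I$ in the P2P system and in the batch system is, respectively,
\begin{align*}
S(I)&=\sum_i V_i\,\bigl|I\cap[t_i,t_i+L_i)\bigr|,\\
Y(I)&=\sum_i K_i\one\{t_i\in I\}.
\end{align*}
Following \cite{loynes}, the workloads are
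\begin{equation}\label{eq:XZ}
X(t)=\sup_{s\le t}(A-S)(s,t],\quad Z=\sup_{s\le0}(A-Y)(s,0],
\end{equation}
and $X=X(0)$. They may be infinite.

Since $E[n_s]=\lambda_sE[L]<\infty$, the undelivered service
\[
R(t)=\sum_{t_i\le t}V_i\,(t_i+L_i-t)^+
\]
is a finite stationary process, and
\begin{equation}\label{eq:SY}
S(s,t]=Y(s,t]+R(s)-R(t).
\end{equation}

When looking back from time $0$, we number the servers so that they arrived at $-T_1>-T_2>\cdots$. The gaps $T_1,T_2-T_1,\dots$ are independent. The first has density $\lambda_sP(U>u)$, and the others are distributed as $U$. Since $A(-t,0]$ is nondecreasing in $t$,
\begin{equation}\label{eq:Zn}
Z=\sup_{n\ge1}Z_n,\qquad Z_n=A(-T_n,0]-\sum_{i<n}K_i.
\end{equation}

\section{System Stability}\label{sec:stable}

In \cite{li}, stability means positive recurrence of the job-server process, and the following is the main result.

\begin{theorem}[\textbf{Stability for $M/G/(M/M)$ systems} \cite{li}]\label{thm:old}
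An $M/G/(M/M)$ system with $V=1$ and $\rho_c<\rho_s$ is positive recurrent.
\end{theorem}

In general the workload and the number of servers do not form a Markov process. We use the following definition, which is shown below to agree with positive recurrence when both arrival processes are Poisson.

\begin{definition}[\textbf{Stability}]
A $G/G/(G/G)$ system is stable if $X<\infty$ almost surely.
\end{definition}

The law of $\sup_{0\le s\le t}(A-S)(s,t]$ increases to that of $X$ as $t\to\infty$. Thus stability means that the workload of a system started without jobs stays tight.

We need two groups of known results. Write $Q_h(\xi)=\sup_yP(y\le\xi\le y+h)$.

\begin{theorem}[\textbf{Harris inequality} \cite{harris,epw}]\label{thm:harris}
Let $f$ and $g$ be nonnegative integrable functions of countably many independent real random variables. If both are nonincreasing in every variable, then $E[fg]\ge E[f]E[g]$. If one is nonincreasing and the other nondecreasing in every variable, then $E[fg]\le E[f]E[g]$.
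\end{theorem}

\begin{theorem}[\textbf{Random walks}]\label{thm:rw}
Let $\Sigma_n$ be a random walk with $\Sigma_0=0$ and i.i.d.\ steps distributed as $\xi$. Let $\Sigma^*=\sup_{n\ge0}\Sigma_n$.
\begin{enumerate}
\item[(a)] \cite[Ch.~III]{petrov} If $\xi$ is not constant, then $Q_h(\Sigma_n)\to0$ for every $h$.
\item[(b)] \cite{erickson} Suppose $E[\xi^+]=E[\xi^-]=\infty$, and put $m_-(x)=E[\min(\xi^-,x)]$. If $E[\xi/m_-(\xi);\xi>0]<\infty$, then $\Sigma_n\to-\infty$ a.s. Otherwise $\limsup\Sigma_n=\infty$ a.s.
\item[(c)] \cite{kw,kingman}, \cite[Ch.~X]{asmussen} Suppose $-\infty<E[\xi]<0$. For $p>0$, $E[(\Sigma^*)^p]$ is finite if and only if $E[(\xi^+)^{p+1}]$ is. Also $E[\Sigma^*]\le E[\xi^2]/(2|E[\xi]|)$.
\item[(d)] \cite[Ch.~XIII]{asmussen} Suppose $-\infty<E[\xi]<0$, and that $E[e^{\gamma\xi}]=1$ and $E[\xi e^{\gamma\xi}]<\infty$ for some $\gamma>0$. Then there is $c>0$ with $ce^{-\gamma x}\le P(\Sigma^*>x)\le e^{-\gamma x}$ for all $x\ge0$.
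\end{enumerate}
\end{theorem}

Our main result is the following comparison. The job stream in it need not be renewal, or even stationary.

\begin{theorem}[\textbf{Reduction to the batch system}]\label{thm:main}
For every $\eps\in(0,1)$ there is $a<\infty$, depending only on $\eps$ and the distributions of $U$, $L$ and $V$, such that for every job stream and every real $x$,
\begin{align}
P(X>x)&\ge(1-\eps)\,P(Z>x+a),\label{eq:lower}\\
P(X>x)&\le(1+\eps)\,P(Z>x-a).\label{eq:upper}
\end{align}
\end{theorem}

In particular, $P(X=\infty)=P(Z=\infty)$, and any positive power moment or exponential moment is finite for $X$ exactly when it is finite for $Z$. If $Z$ is long-tailed, meaning $P(Z>x+1)/P(Z>x)\to1$, then $P(X>x)\sim P(Z>x)$. For renewal job streams we obtain the next two theorems.

\begin{theorem}[\textbf{Stability for $G/G/(G/G)$ systems}]\label{thm:stable}
Consider a $G/G/(G/G)$ system in which at least one of $W,B,U,K$ is not constant.
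\begin{enumerate}
\item If $\rho_c$ or $\rho_s$ is finite, the system is stable if and only if $\rho_c<\rho_s$.
\item If $\rho_c=\rho_s=\infty$, put $m(x)=E[\min(K,x)]$. The system is stable if and only if
\[
J:=E\bigl[B/m(B)\bigr]<\infty.
\]
\item Start a stable system at time $0$ with any finite workload and any finite set of servers, and keep the later arrivals unchanged. After an a.s.\ finite time, its workload and its set of servers coincide with the stationary ones.
\item If both arrival processes are Poisson, the system is stable if and only if the empty state, with no jobs and no servers, is positive recurrent. That state is then reached a.s.\ from every initial state.
\end{enumerate}
\end{theorem}

\begin{theorem}[\textbf{Moments and tails}]\label{thm:moments}
Consider a $G/G/(G/G)$ system with $\rho_c<\rho_s<\infty$.
\begin{enumerate}
\item For every $p>0$, each of the conditions $E[X^p]<\infty$ and $E[D^p]<\infty$ is equivalent to
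\begin{equation}\label{eq:mom}
E[B^{p+1}]+E[U^{p+1}]<\infty.
\end{equation}
\item Let the job arrivals be Poisson. Suppose that $\gamma>0$ and $\kappa=\lambda_c(E[e^{\gamma B}]-1)$ satisfy
\begin{equation}\label{eq:cramer}
E[e^{\kappa U}]\,E[e^{-\gamma K}]=1,
\end{equation}
and that $E[Be^{\gamma B}]$ and $E[Ue^{\kappa U}]$ are finite. Then $e^{\gamma x}P(X>x)$ stays between two positive constants for all $x\ge0$.
\end{enumerate}
\end{theorem}

Parts 1 and 4 of Theorem~\ref{thm:stable} contain Theorem~\ref{thm:old} and its converse. Theorem~\ref{thm:moments} shows that the workload can have an exponential tail even when the lifetime has no finite moment of order above one.

Note that (\ref{eq:SY}) gives $X\le Z+R(0)$ at once. This is too weak for (\ref{eq:upper}), because $E[R(0)]=\lambda_sE[V]E[L^2]/2$ may be infinite while $Z$ has an exponential tail. The proof below uses instead that a large backlog favors short lifetimes and sparse server arrivals, both of which make $R(0)$ small.

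\medskip
\emph{Proof of Theorem~\ref{thm:main}.}
Since $A$ is independent of the servers, we may condition on it and treat it as deterministic. Both inequalities remain true when $a$ is increased, so we may choose $a$ separately for each.

\emph{1) The lower bound.} Put
\[
R_n=R(-T_n)=\sum_{i\ge n}V_i\bigl(L_i-(T_i-T_n)\bigr)^+.
\]
Only finitely many terms are nonzero, because $L_i/i\to0$ and $T_i/i\to E[U]>0$ a.s. The law of $R_n$ does not depend on $n$. Choose $a$ with $P(R_1\le a)\ge1-\eps$.

Let $\nu$ be the first $n$ with $Z_n>x+a$. By (\ref{eq:Zn}), $\nu$ is finite exactly when $Z>x+a$. The event $\{\nu=n\}$ is determined by $T_1,\dots,T_n$ and $K_1,\dots,K_{n-1}$, so it is independent of $R_n$. Moreover $S(-T_n,0]\le\sum_{i<n}K_i+R_n$, which gives $X\ge Z_n-R_n$. Hence
\[
P(X>x)\ge\sum_nP(\nu=n)P(R_n\le a),
\]
and (\ref{eq:lower}) follows.

\emph{2) Removing the recent servers.} Let $F(u)=P(L\le u)$, and fix $l>0$ with $F(l)>0$. Call a server \emph{old} if it arrived before $-l$. Number the old servers backward, with arrival times $-T_i'$, lifetimes $L_i'$ and speeds $V_i'$. By stationarity, the gaps $T_1',T_2'-T_1',\dots$ are independent. Let $X'$ and $Z'$ be the workloads (\ref{eq:XZ}) at time $0$ computed with the old servers only. Then $X\le X'$.

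Let $\mathcal E$ be the event that all old servers have left by time $0$. Given their arrival times and speeds, it has probability
\[
q=\prod_{i\ge1}F(T_i').
\]
We claim that $E[1/q]\to1$ as $l\to\infty$. The argument is the series expansion used in Khas'minskii's lemma \cite{khas}. The function $g=1/F-1$ is nonincreasing on $[l,\infty)$. Let $\sigma_j$ be a sum of $j$ independent copies of $U$, independent of $L$, and put
\[
\eta(l)=\sum_{j\ge0}E[g(l+\sigma_j)]\le\frac1{F(l)}\sum_{j\ge0}P(L>l+\sigma_j).
\]
The renewal function grows at most linearly and $E[L]<\infty$, so $\sum_jP(L>\sigma_j)<\infty$. Dominated convergence gives $\eta(l)\to0$. Now expand
\[
\frac1q=1+\sum_{k\ge1}\ \sum_{i_1<\dots<i_k}\ \prod_{j=1}^kg(T'_{i_j}).
\]
With $i_0=1$ we have $g(T'_{i_j})\le g(l+T'_{i_j}-T'_{i_{j-1}})$. The differences $T'_{i_j}-T'_{i_{j-1}}$ are independent and distributed as $\sigma_{i_j-i_{j-1}}$. The $k$th term therefore has mean at most $\eta(l)^k$. From now on let $l$ be so large that $\eta(l)<1$. Then $q>0$ a.s.\ and
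\begin{equation}\label{eq:q}
1\le E[1/q]\le\frac1{1-\eta(l)}.
\end{equation}

\emph{3) Two correlation inequalities.} Let $\mathcal F$ be generated by the arrival times and speeds of the old servers. Given $\mathcal F$, the indicators of $\{X'>x\}$ and of $\mathcal E$ are nonincreasing functions of the independent lifetimes $L_i'$. On $\mathcal E$, every old server that arrives in $(-t,0]$ delivers all its service within that interval, so $X'\le Z'$. Theorem~\ref{thm:harris} gives
\begin{align*}
q\,P(X'>x\mid\mathcal F)&\le P(\{X'>x\}\cap\mathcal E\mid\mathcal F)\\
&\le P(Z'>x\mid\mathcal F).
\end{align*}
Therefore $P(X>x)\le E[\one\{Z'>x\}/q]$.

Now condition instead on the lifetimes and speeds of the old servers, which are independent of $q$. Enlarging a gap moves servers further into the past, so it can only reduce the batch service in each interval $(-t,0]$. Thus $Z'$ is nondecreasing in every gap, while $1/q$ is nonincreasing. A second use of Theorem~\ref{thm:harris}, together with (\ref{eq:q}), gives
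\begin{equation}\label{eq:XZp}
P(X>x)\le\frac{P(Z'>x)}{1-\eta(l)}.
\end{equation}

\emph{4) Restoring the recent servers.} Let $\tau$ be the first server arrival at or after $-l$, and let $\Delta_l=Y[\tau,\tau+l]$. This variable is finite. By the renewal property it is independent of the old servers. Since $Y[-l,0]\le\Delta_l$, we have $Z\ge Z'-\Delta_l$, and so
\[
P(Z>x-a)\ge P(Z'>x)\,P(\Delta_l\le a).
\]
Combining this with (\ref{eq:XZp}),
\[
P(X>x)\le\frac{P(Z>x-a)}{(1-\eta(l))\,P(\Delta_l\le a)}.
\]
Choose $l$, and then $a$, so that the denominator is at least $1/(1+\eps)$. Neither choice involves $A$ or $x$. This proves (\ref{eq:upper}). \done

The independence of speed and lifetime cannot simply be dropped. Take $U=1$, an unbounded $L$, $V=1/L$, and $A(I)=|I|/2$. Then $K=1$ and $Z\le1/2$. With positive probability the last $n$ servers all have lifetimes above $n^2$, and then they deliver at most one unit of service in total by time $0$. On this event $X\ge n/2-1-R_{n+1}$, where $R_{n+1}$ is independent of the event and has a fixed law. So $X$ is unbounded, and (\ref{eq:upper}) fails.

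\medskip
\emph{Proof of Theorem~\ref{thm:stable}.}
By Theorem~\ref{thm:main}, stability is equivalent to $Z<\infty$ a.s.

\emph{1) At least one finite mean.} The strong law gives $A(-t,0]/t\to\rho_c$ and $Y(-t,0]/t\to\rho_s$. This settles the case $\rho_c\ne\rho_s$.

Suppose that $\rho_c=\rho_s<\infty$ and that the system is stable. By (\ref{eq:XZ}),
\[
(A-S)(0,t]\le X(t)-X(0)\le A(0,t].
\]
So $X(t)-X(0)$ is integrable. Its mean is zero, by stationarity and dominated convergence applied to $\min(X(t),n)-\min(X(0),n)$. Since $(A-S)(0,t]$ also has mean zero, the first inequality is an equality a.s. By (\ref{eq:SY}),
\[
(A-Y)(0,t]=X(t)-X(0)+R(0)-R(t),
\]
and this family is tight in $t$. Adding an independent variable cannot increase $Q_h$. Hence there is an $h$ such that $Q_h(A(0,t])\ge1/2$ and $Q_h(Y(0,t])\ge1/2$ for all $t$.

Assume that $B$ or $W$ is not constant; the argument for $K$ or $U$ is the same. Let $N_t$ count the jobs arriving in $(0,t]$. If $B$ is not constant, conditioning on $N_t$ and using Theorem~\ref{thm:rw}(a) gives $Q_h(A(0,t])\to0$. If $B$ is constant and $W$ is not, let $s_k$ be the $k$th job arrival after $0$. For all $t,u>0$ and $k\ge1$,
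\[
P(N_t=k)\le P(W>u)+Q_u(s_k).
\]
By Theorem~\ref{thm:rw}(a), we can choose $u$ and then $k_0$ to make the right side as small as we wish for all $k\ge k_0$. Also $P(N_t<k_0)\to0$. So $\sup_kP(N_t=k)\to0$, and again $Q_h(A(0,t])\to0$. In both cases we have a contradiction.

\emph{2) Two infinite means.} For $\alpha,\beta>0$, build a random walk by independent coin tosses. With probability $\alpha/(\alpha+\beta)$ add the next job size, and otherwise subtract the next $K_i$. Both sequences are read backward from time $0$. The expectation in Theorem~\ref{thm:rw}(b) equals $(\alpha/\beta)J$. The first $\lfloor(\alpha+\beta)t\rfloor$ steps use $\alpha t+o(t)$ jobs and $\beta t+o(t)$ servers.

If $J<\infty$, take $\alpha>\lambda_c$ and $\beta<\lambda_s$. For all large $t$,
\[
(A-Y)(-t,0]\le\Sigma_{\lfloor(\alpha+\beta)t\rfloor},
\]
and the right side tends to $-\infty$. Thus $Z<\infty$ a.s. If $J=\infty$, take $\alpha<\lambda_c$ and $\beta>\lambda_s$. The inequality is then reversed for large $t$, and $Z=\infty$ a.s.

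\emph{3) Coupling.} In every stable case we have found that $(A-Y)(-t,0]\to-\infty$ a.s. By stationarity and (\ref{eq:SY}), $(A-S)(0,t]\to-\infty$ in probability, so its lower limit is $-\infty$ a.s. Let $\tau$ be the time by which the initial servers of both systems have left. For $t\ge\tau$, the workload of either system is
\[
\max\Bigl\{w+(A-S)(\tau,t],\ \sup_{\tau\le s\le t}(A-S)(s,t]\Bigr\},
\]
where $w$ is its workload at $\tau$. At some finite time the first entry is negative for both systems. The workloads agree at that time, and hence ever after.

\emph{4) Poisson arrivals.} The system regenerates on entering the empty state, and stays there for an exponential time of rate $\lambda_c+\lambda_s$. Suppose it is stable, and put $\pi_0=P(X=0,n_s=0)$. Choose $w$ so that, with positive probability, $X\le w$ and all servers present at $0$ leave by time $w$. For a large enough $t\ge w$, the following independent event also has positive probability: no job arrives in $(0,t]$, and the servers arriving in $(0,t]$ all leave by $t$ and offer at least $w$ units of service. On both events the system is empty at $t$, so $\pi_0>0$.

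By ergodicity of the Poisson input and part 3, the long-run fraction of time spent in the empty state is $\pi_0$, from any initial state. So this state is reached a.s., and the renewal reward theorem gives the mean cycle length $1/(\pi_0(\lambda_c+\lambda_s))<\infty$.

Conversely, if the mean cycle length is finite, the workload of the system started empty is tight. That workload is at least $\sup_{0\le s\le t}(A-S)(s,t]$, since the system lacks the servers that arrived before $0$. Hence $X<\infty$ a.s. \done

\emph{Proof of Theorem~\ref{thm:moments}.}
For $c>0$ define
\begin{align*}
H_c&=\sup_{t\ge0}\bigl(A(-t,0]-ct\bigr),\\
\Psi_c&=\sup_{t\ge0}\bigl(ct-Y(-t,0]\bigr).
\end{align*}

\emph{1) Moments of the workload.} Let the last job before $0$ have size $B_1$ and arrive at $-s$. Then $H_c=(B_1-cs+\Sigma^*)^+$, where the walk is independent of $(B_1,s)$ and has steps $B-cW$. Similarly, $\Psi_c$ is $cT_1$ plus the maximum of a walk with steps $cU-K$. We have $E[T_1^p]=\lambda_sE[U^{p+1}]/(p+1)$, so Theorem~\ref{thm:rw}(c) gives
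\begin{align}
E[H_c^p]<\infty&\iff E[B^{p+1}]<\infty\quad(c>\rho_c),\label{eq:H}\\
E[\Psi_c^p]<\infty&\iff E[U^{p+1}]<\infty\quad(c<\rho_s).\label{eq:Psi}
\end{align}
For $\rho_c<c<\rho_s$, the bound $Z\le H_c+\Psi_c$ shows that (\ref{eq:mom}) implies $E[Z^p]<\infty$.

For the converse, first take $c>\rho_s$. Then $H_c\le Z+\chi$, where $\chi=\sup_t(Y(-t,0]-ct)$ is finite and independent of $H_c$. Thus
\[
P(Z>x-a)\ge P(H_c>x)\,P(\chi\le a)
\]
for every $a$, and $E[Z^p]<\infty$ forces $E[H_c^p]<\infty$. Next take $0<c<\rho_c$. Then $\Psi_c\le Z+\sup_t(ct-A(-t,0])$, where the last supremum is finite and independent of $\Psi_c$. The same argument gives $E[\Psi_c^p]<\infty$. So (\ref{eq:mom}) is equivalent to $E[Z^p]<\infty$, and by Theorem~\ref{thm:main} to $E[X^p]<\infty$.

\emph{2) Moments of the sojourn time.} Let a job arrive at time $0$, that is, give $A$ its Palm distribution. The servers remain stationary, and (\ref{eq:H}) still holds, now with $s=0$. The job is present after time $t$ exactly when $X>S(0,t]$, so
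\begin{equation}\label{eq:D}
\{D>t\}=\Bigl\{\sup_{u\ge0}\bigl(A(-u,0]-S(-u,t]\bigr)>0\Bigr\}.
\end{equation}
For $\rho_c<c<\rho_s$ put $\Phi(t)=\sup_{u\ge0}(cu-S(t-u,t])$. This is the stationary P2P workload for the job stream $c|I|$, whose batch workload is $\Psi_c$. By (\ref{eq:D}), $D>t$ implies $H_c+\Phi(t)>ct$. Therefore
\[
P(D>t)\le P(H_c>ct/2)+P(\Phi(0)>ct/2).
\]
By (\ref{eq:H}), (\ref{eq:Psi}) and Theorem~\ref{thm:main}, condition (\ref{eq:mom}) implies $E[D^p]<\infty$.

Conversely, let $E[D^p]<\infty$. The ratio $S(-u,0]/u$ converges a.s.\ by the ergodic theorem, and its limit is $\rho_s$ by (\ref{eq:SY}). So for $c>\rho_s$ the stationary process $\chi(t)=\sup_{u\ge0}(S(t-u,t]-cu)$ is finite. By (\ref{eq:D}) and independence,
\[
P(D>t)\ge P(H_c>ct+a)\,P(\chi(0)\le a).
\]
With (\ref{eq:H}), this gives $E[B^{p+1}]<\infty$. Finally, $\zeta=\sup_{i\ge1}(L_i-(T_i-T_1))$ is finite and independent of $T_1$. If $\zeta\le a$ and $T_1>t+a$, no server is present during $(-t,0]$. By stationarity,
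\[
P(D>t)\ge P(S(0,t]=0)\ge P(\zeta\le a)P(T_1>t+a).
\]
Hence $E[T_1^p]<\infty$, that is, $E[U^{p+1}]<\infty$.

\emph{3) The tail.} With Poisson jobs, (\ref{eq:Zn}) gives $Z=A(-T_1,0]+\Sigma^*$. The two terms are independent, and the walk has i.i.d.\ steps $\xi_i=A(-T_{i+1},-T_i]-K_i$ of mean $(\rho_c-\rho_s)/\lambda_s$. Equation (\ref{eq:cramer}) says that $E[e^{\gamma\xi}]=1$. Also
\[
E[\xi^+e^{\gamma\xi}]\le\lambda_cE[Be^{\gamma B}]\,E[Ue^{\kappa U}]<\infty
\]
and
\[
E[e^{\gamma A(-T_1,0]}]=E[e^{\kappa T_1}]=\frac{\lambda_s}{\kappa}\bigl(E[e^{\kappa U}]-1\bigr)<\infty.
\]
By Theorem~\ref{thm:rw}(d), $c\le e^{\gamma x}P(Z>x)\le E[e^{\kappa T_1}]$ for some $c>0$ and all $x\ge0$. Theorem~\ref{thm:main} transfers these bounds to $X$, with different constants. \done

\section{Study of Average Queue Length}\label{sec:length}

We now look for explicit bounds. In this section the servers arrive by a Poisson process and $\rho_s<\infty$. Write $H=H_{\rho_s}$ for the workload of a static server of speed $\rho_s$ with the same job stream. The P2P system lies between this static system and the batch system.

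\begin{theorem}[\textbf{Convex bounds}]\label{thm:convex}
Let the server arrivals be Poisson and $\rho_s<\infty$. For every job stream and every nonnegative, nondecreasing convex function $\varphi$,
\begin{equation}\label{eq:convex}
E[\varphi(H)]\le E[\varphi(X)]\le E[\varphi(Z)].
\end{equation}
In particular, an $M/G/(M/G)$ system with $\rho_c<\rho_s<\infty$ satisfies
\begin{equation}\label{eq:kingman}
\frac{\lambda_cE[B^2]}{2(\rho_s-\rho_c)}\le E[X]\le\frac{\lambda_cE[B^2]+\lambda_sE[K^2]}{2(\rho_s-\rho_c)}.
\end{equation}
\end{theorem}

For exponential job sizes $E[Z]$ can be computed, which gives a finite bound even when $E[K^2]=\infty$.

\begin{corollary}[\textbf{Bounds for $M/M/(M/G)$ queue length}]\label{cor:length}
In an $M/M/(M/G)$ system with $\rho_c<\rho_s<\infty$, let $\gamma$ be the unique root in $(0,\mu_c)$ of
\begin{equation}\label{eq:gamma}
\frac{\lambda_c}{\mu_c-\gamma}=\lambda_s\,\frac{1-E[e^{-\gamma K}]}{\gamma}.
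\end{equation}
Then $\operatorname{Cov}(n_c,n_s)<0$, and
\begin{equation}\label{eq:length}
\frac{\rho_c}{\rho_s-\rho_c}<E[n_c]<\frac{\mu_c}{\gamma}-1.
\end{equation}
\end{corollary}

By Little's law, dividing (\ref{eq:length}) by $\lambda_c$ bounds $E[D]$. For unit speeds and exponential lifetimes, $\gamma=(\lambda_s\mu_c-\lambda_c\mu_s)/(\lambda_s+\lambda_c)$, and the upper bound becomes
\[
\Bigl(\frac{\mu_c}{\mu_s}+1\Bigr)\frac{\rho_c}{\rho_s-\rho_c}.
\]
Conjectures 5, 6 and 7 of \cite{li} are this special case of Corollary~\ref{cor:length}.

\medskip
\emph{Proof of Theorem~\ref{thm:convex}.}
The suprema in (\ref{eq:XZ}) may be taken over rational times. Since $E[S(I)]=\rho_s|I|$, we have $H\le E[X\mid A]$. Jensen's inequality gives the first bound.

For the second bound, we let each server deliver its whole service at a uniformly chosen instant of its life. Take independent uniform variables $\theta_i$ on $(0,1)$, and put
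\[
\widetilde Y(I)=\sum_iK_i\one\{t_i+\theta_iL_i\in I\}.
\]
The points $(t_i,L_i,V_i,\theta_i)$ form a Poisson process, and replacing $t$ by $t+\theta L$ preserves its intensity measure. By the mapping theorem \cite{last}, $\widetilde Y$ has the law of $Y$. So the workload $\widetilde Z$ built from $A$ and $\widetilde Y$ has the law of $Z$.

Let $\mathcal G$ be generated by $A$ and all $(t_i,L_i,V_i)$. Then $E[\widetilde Y(I)\mid\mathcal G]=S(I)$. Taking conditional expectations in $\widetilde Z\ge(A-\widetilde Y)(-t,0]$, and then the supremum over rational $t$, gives
\begin{equation}\label{eq:cond}
X\le E[\widetilde Z\mid\mathcal G].
\end{equation}
Jensen's inequality completes the proof of (\ref{eq:convex}).

For Poisson jobs, the Pollaczek--Khinchine formula \cite{asmussen} says that $E[H]$ is the left side of (\ref{eq:kingman}). Also $Z$ is the maximum of the walk whose step is $B$ with probability $\lambda_c/(\lambda_c+\lambda_s)$, and $-K$ otherwise. Theorem~\ref{thm:rw}(c) bounds $E[Z]$ by the right side of (\ref{eq:kingman}). \done

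\emph{Proof of Corollary~\ref{cor:length}.}
On $(0,\mu_c)$, the left side of (\ref{eq:gamma}) increases from $\rho_c$ to $\infty$, and the right side decreases from $\rho_s$. So the root exists and is unique.

\emph{1) The bounds.} Given $(n_c,n_s)$, the residual sizes of the jobs present are exponential with rate $\mu_c$, by lack of memory. Hence
\begin{equation}\label{eq:memory}
E[n_c]=\mu_cE[X],\qquad E[n_cn_s]=\mu_cE[Xn_s].
\end{equation}
The walk at the end of the last proof has exponential ascending ladder heights of rate $\mu_c$. Its maximum is a geometric sum of them, so $P(Z>x)=re^{-\mu_c(1-r)x}$ with $r=P(Z>0)$. Equation (\ref{eq:gamma}) says that its step satisfies $E[e^{\gamma\xi}]=1$. By Theorem~\ref{thm:rw}(d), $\mu_c(1-r)=\gamma$. Thus
\[
\mu_cE[Z]=\frac{\mu_c}{\gamma}-1,\qquad\mu_cE[H]=\frac{\rho_c}{\rho_s-\rho_c},
\]
and Theorem~\ref{thm:convex} gives (\ref{eq:length}) with weak inequalities.

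\emph{2) Strictness.} From $H\le E[X\mid A]$ we get $E[X]-E[H]\ge E[X;H=0]$. Here $P(H=0)=1-\rho_c/\rho_s>0$. Given $A$, there is a positive probability that no server has been present since the last job arrived, and then $X>0$. So $E[X]>E[H]$.

Likewise, (\ref{eq:cond}) gives $E[Z]-E[X]\ge E[\widetilde Z;X=0]$. Choose $t>0$ with $P(L>t)>0$. The system is empty at $-t$ with probability $\pi_0>0$. Independently, and with positive probability, exactly one job and one server arrive in $(-t,0]$, the server finishes the job before $0$, and its instant $t_i+\theta_iL_i$ falls after $0$. This uses that exponential jobs can be arbitrarily small. On these events $X=0$ and $\widetilde Y(-t,0]=0$, so $\widetilde Z>0$. Hence $E[Z]>E[X]$.

\emph{3) Correlation.} For a Poisson process $\Pi$ with intensity measure $\Lambda$ and any measurable $f\ge0$, the Mecke formula \cite{last} states that
\[
E\Bigl[\sum_{y\in\Pi}f(y,\Pi)\Bigr]=\int E[f(y,\Pi\cup\{y\})]\,\Lambda(dy).
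\]
Applied to the servers present at $0$, it gives $E[Xn_s]=E[n_s]E[\widehat X]$. Here $\widehat X$ is the workload after adding one independent server that is present at $0$, with some age $u>0$ and speed $v>0$. Let the last job arrive at $-s<0$. Only intervals $(-t,0]$ with $t>s$ contain work, and in each of them the extra server offers at least $v\min(u,s)$. Thus
\[
\widehat X\le\bigl(X-v\min(u,s)\bigr)^+.
\]
Since $0<E[X]<\infty$, we get $E[\widehat X]<E[X]$. By (\ref{eq:memory}), $\operatorname{Cov}(n_c,n_s)<0$. \done

\section{Tightness of the Bounds}\label{sec:tight}

The numerical results of \cite{li} place the $M/M/(M/M)$ queue length near the upper bound under heavy load, and near the lower bound under light load. The first observation holds in general, because the shift in Theorem~\ref{thm:main} does not depend on the load.

\begin{corollary}[\textbf{Heavy load}]\label{cor:heavy}
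Fix the distributions of $U$, $L$ and $V$. Along any sequence of job streams for which $E[Z]$ is finite and tends to infinity, $E[X]/E[Z]\to1$.

In an $M/M/(M/G)$ system with $\rho_s<\infty$, vary only $\lambda_c$ and let $\delta=\rho_s-\rho_c\downarrow0$. Then $E[n_c]\sim\mu_c/\gamma-1$. If $E[K^2]<\infty$, this gives
\begin{equation}\label{eq:ht1}
E[n_c]\sim\frac{2\rho_s+\mu_c\lambda_sE[K^2]}{2\delta}.
\end{equation}
If $P(K>x)\sim bx^{-\alpha}$ with $b>0$ and $1<\alpha<2$, it gives
\begin{equation}\label{eq:ht2}
E[n_c]\sim\mu_c\left(\frac{\lambda_sb\,\Gamma(2-\alpha)}{(\alpha-1)\,\delta}\right)^{1/(\alpha-1)}.
\end{equation}
\end{corollary}

\emph{Proof.} Integrating (\ref{eq:lower}) and (\ref{eq:upper}) over $x\ge0$ gives
\[
(1-\eps)(E[Z]-a)\le E[X]\le(1+\eps)(E[Z]+a),
\]
which proves the first statement. Equation (\ref{eq:gamma}) can be written as
\[
\delta=\frac{\rho_c\gamma}{\mu_c-\gamma}+\lambda_s\int_0^\infty(1-e^{-\gamma x})P(K>x)\,dx.
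\]
Both terms are positive, so $\gamma\to0$ as $\delta\to0$. Then $E[Z]\to\infty$, and $E[n_c]\sim\mu_c/\gamma$ by (\ref{eq:memory}). As $\gamma\to0$, the integral is asymptotic to $\gamma E[K^2]/2$ in the first case. In the second case, the substitution $y=\gamma x$ shows that it is asymptotic to $b\gamma^{\alpha-1}\Gamma(2-\alpha)/(\alpha-1)$. Solving for $\gamma$ gives (\ref{eq:ht1}) and (\ref{eq:ht2}). \done

Thus heavy-tailed lifetimes leave the average queue length finite, but can change the power with which it grows near saturation.

The lower bound in (\ref{eq:length}), in contrast, is not asymptotically exact under light load. A job stays at least until its own size has been served, so Little's law gives
\[
E[n_c]\ge\lambda_c\int_0^\infty E\bigl[e^{-\mu_cS(0,t]}\bigr]\,dt.
\]
The integral does not depend on $\lambda_c$. By strict convexity of the exponential it exceeds $1/(\mu_c\rho_s)$. The ratio of $E[n_c]$ to the lower bound therefore stays bounded away from $1$ as $\lambda_c\to0$.

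\section{Conclusion}\label{sec:concl}

We have studied P2P queuing systems with renewal server arrivals, lifetimes of finite mean, independent random speeds, and jobs independent of the servers. Their workload tail matches that of the batch system, up to a small relative error and a shift that is the same for all job streams and all levels.

For $G/G/(G/G)$ systems that are not fully deterministic, this gives the exact stability region. When $\rho_c<\rho_s<\infty$, the job sizes and the gaps between server arrivals decide which moments of the workload and the sojourn time are finite.

For stable $M/M/(M/G)$ systems of finite capacity, the average queue length lies strictly between a static bound and a batch bound, and its ratio to the batch bound tends to one under heavy load. Our proofs do not cover systems in which jobs and servers are correlated, such as those where finished jobs become servers.

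\end{document}
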